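# Federated Adversarial Learning: The Exact Cost of Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated adversarial learning (FAL), each client runs $K$ steps of adversarial training between two averaging rounds. Li, Song and Yang stated that, for every $K$, this trains an over-parameterized two-layer ReLU network to robust loss $\epsilon$ on $n$ $\gamma$-separated examples in $(n/\epsilon)^{O(1/\gamma)}$ rounds. We show that local steps can increase the number of rounds polynomially, and we compute the exponent.

Take two clients with one example each, the absolute loss, and a normalized local step size of order $K^{-1/2}$. For $K^{\alpha-o(1)}$ rounds the global model is asymptotically no better than the zero function. Within $K^{\alpha+o(1)}$ rounds it reaches loss $\epsilon$. The exponent $\alpha$ is an explicit function of the separation and the attack radius, and its worst case is $\Theta(\gamma^{-1/4})$. With one local step, or with no adversary, the same instance takes $O(1)$ rounds.

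The general form of the lower bound contradicts the stated guarantee at its own step size. For arbitrary separated data we prove a replacement. It is polynomial in $n$ with an absolute degree, and its exponent in the local training time is optimal up to an additive constant.

## 1 Introduction

Federated averaging [MMR+17] saves communication by letting clients train alone for several steps. Adversarial training [MMS+18] replaces each example by a harmful perturbation of it. Combining the two is delicate. Experiments with heterogeneous clients find slower convergence than for clean training, and a robust accuracy that deteriorates with the number of local epochs [SDCV21].

Li, Song and Yang [LSY22] formulated this combination for wide two-layer ReLU networks. Their main theorem takes local learning rate $1/K$ and bounds the number of rounds by $\mathrm{poly}((n/\epsilon)^{1/\gamma})$. The number of local steps does not enter this bound, and neither do the width and the dimension. We ask how accurate this picture is.

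> *How many rounds does FAL need, as a function of the amount of local training and the separation of the data?*

The answer comes from an effect that requires both an adversary and local steps. An adversarially trained client must fit its label on a whole ball. A wide network near initialization behaves like an analytic function, so fitting a constant very accurately on one ball forces the same constant on other clients' data. The server then averages conflicting constants. Longer local training makes the fit more accurate, and the conflict lasts longer.

Our contributions are as follows.

- **An exact exponent.** Let $\tau$ be the normalized local training time. On a two-client instance with a loss that vanishes to order $p$, FAL takes $\tau^{2\alpha/p\pm o(1)}$ rounds. The lower bound holds for every iterate of the finite-width network and for every global learning rate in $(0,1]$.
- **A counterexample.** With local learning rate $1/K$, FAL can need $m^{\Omega(1)}$ rounds at width $m$ while $n$, $\gamma$ and $\epsilon$ stay fixed. Hence [LSY22, Theorem 4.1] fails as stated.
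- **A nearly optimal guarantee for all data.** We remove $n$ from the base of the exponential and lower the exponent from $O(1/\gamma)$ to $O(\gamma^{-1/4})$. The order $\gamma^{-1/4}$ is optimal, both for the dependence of the rounds on $\tau$ and for the dependence of the distance from initialization on $1/\epsilon$.

## 2 Related Work

**Convergence via over-parameterization.** Gao et al. [GCL+19] analyzed adversarial training of wide networks as online gradient descent. Zhang et al. [ZPD+20] obtained the bound $(n/\epsilon)^{O(1/\gamma)}$ in the centralized setting by approximating a step function with a polynomial, and [LSY22] builds on their construction. We use the linearization strategy of these papers with a different approximation. Clean federated training of wide networks is treated in [HLSY21].

**Federated adversarial learning.** Zizzo et al. [ZRSB20] report high sensitivity to the amount of local computation. Shah et al. [SDCV21] attribute the damage to drift between local models. In our example the distance between the two local models is only $\tau^{o(1)}$, and yet the delay can be an arbitrarily large power of $\tau$.

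**Limits of local updates.** Local steps bias the fixed point of federated averaging [CK21]. Wang [Wan26] determines the exact worst-case bias for quadratics, which vanishes when the clients share a minimizer. The lower bounds in [WPS20, PIS+26] limit how much local steps can help on smooth convex problems, and [QEU22] gives guarantees under exact interpolation. In our instance all clients can be fitted together to high accuracy, and the algorithm converges. We know of no earlier lower bound for FAL that grows with the amount of local training.

**Techniques.** Power laws in analytic continuation are classical; see [Tre19, GH19]. So is the approximation of the sign function through conformal maps [EY07]. Averaging over spheres was used for kernel lower bounds in [DLS14]. We use the suffix-averaging argument of Shamir and Zhang [SZ13] twice. Across rounds it needs an additional multiscale argument, because federated averaging need not descend any potential function [CR22].

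## 3 Problem Formulation

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|U\|_{2,\infty}$ is the largest column norm. We write $\mathbb D$ for the open complex unit disc, and put $E_\kappa=(-1,-\kappa]\cup[\kappa,1)$. The letter $C$ denotes a large constant that may change between occurrences. "With high probability" means with probability $1-\exp(-\Omega(m^{1/3}))$ over the initialization.

### 3.2 Problem Setup

We keep the model of [LSY22]. Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|=1,\ x_d=1/2\}$, where $d\ge5$. The network is
$$f_U(x)=\sum_{r=1}^m a_r\max\{\langle U_r,x\rangle+b_r,0\}.$$
The $a_r$ are uniform on $[-m^{-1/3},m^{-1/3}]$, the entries of $U(0)$ and $b$ are $\mathcal N(0,1/m)$, and all are independent. Only $U$ is trained.

**Definition 3.1 (Separated data).** Each of $N$ clients holds $J$ examples $(x_{c,j},y_{c,j})\in\mathcal X\times[-1,1]$, and $n=NJ$. Any two inputs are at distance at least $\delta$. The adversary may move $x$ within $\mathcal B(x)=\{x'\in\mathcal X:\|x'-x\|\le\rho\}$. We assume $0<2\rho<\delta<1/2$ and $0<\gamma\le\delta(\delta-2\rho)$.

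**Definition 3.2 (Two-client instance).** Client $+$ holds $(x_+,1)$ and client $-$ holds $(x_-,-1)$, where $\|x_+-x_-\|=\delta$.

**Definition 3.3 (Exponent).** Put
$$\kappa=\sqrt{1-\frac{4\rho^2}{\delta^2}\Big(1-\frac{\rho^2}{3}\Big)},\qquad \alpha=\alpha(\kappa)=\frac{\pi}{4\arctan\kappa}-1 .$$

### 3.3 Federated Adversarial Learning

**Definition 3.4 (Loss).** A loss $\ell$ is nonnegative, 1-Lipschitz, convex in its first argument, and satisfies $\ell(y,y)=0$. It has *order* $p\ge1$ if $\ell(z,y)\le|z-y|^p$. Every loss has order 1. Our lower bounds use
$$\ell_p(z,y)=\frac12\int_0^{|z-y|}\min\{s,1\}^{p-1}\,ds,$$
which has order $p$. Up to scale, $\ell_1$ is the absolute loss and $\ell_2$ is the Huber loss.

The local and global robust losses are
$$F_c(U)=\frac1J\sum_{j}\max_{x\in\mathcal B(x_{c,j})}\ell(f_U(x),y_{c,j}),\qquad \mathcal L(U)=\frac1N\sum_cF_c(U).$$

**Algorithm.** Round $t=0,1,\dots$ proceeds as follows.

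1. Each client starts from $U(t)$ and performs $K$ steps. In each step it finds a worst-case perturbation of each of its $J$ examples, and takes a gradient step of size $\eta_{\rm local}$ on their average loss.
2. The server forms the mean $\bar W$ of the resulting weights and sets $U(t+1)=U(t)+\eta_{\rm global}(\bar W-U(t))$.

Maximizers and subgradients of $\ell$ may be chosen arbitrarily, and the ReLU derivative at zero is 1. The pseudocode of [LSY22] can also be read as keeping old perturbations within a round. Their analysis uses the $J$ fresh ones, and that is the algorithm we study.

We use the normalized parameters
$$\eta=m^{1/3}\eta_{\rm local},\qquad \tau=K\eta,\qquad \beta=\eta_{\rm global}\in(0,1].$$

## 4 Our Result

On the two-client instance, the zero function has $\ell_p$ loss $1/(2p)$. Our main theorem locates the round at which FAL begins to do better.

**Theorem 4.1 (Cost of local steps).** Fix $\delta$, $\rho$, $p\ge1$, $\epsilon\in(0,1)$ and $0<\theta<\min\{1,\alpha\}$. There are $C,\mu>0$, depending only on these, with the following property. Put $\lambda=\tau^{1/p}$ and suppose that
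$$\lambda\ge C,\qquad K\eta^2\le\epsilon^2/4,\qquad d\ge C\log\lambda,\qquad m\ge\max\{d^3,\lambda^{80(1+\alpha)}\}.$$
Then with high probability, for every $\beta\in(0,1]$, FAL on the two-client instance with loss $\ell_p$ satisfies:

1. $\mathcal L(U(t))\ge\frac1{2p}-\lambda^{-\mu}$ for **every** $t\le\lambda^{2\alpha-\theta}$;
2. $\mathcal L(U(t))\le\epsilon$ for some $t\le\lambda^{2\alpha+\theta}/\beta$.

For example, take $p=1$, $\beta=1$, $\eta=\epsilon/(4\sqrt K)$ with $\epsilon<1/2$, and $d\ge\log^2K$. The number of rounds needed to reach loss $\epsilon$ is then $K^{\alpha\pm o(1)}$.

**Corollary 4.2 (Local learning rate $1/K$).** Fix $\delta$, $\rho$ and $p\ge27(1+\alpha)$. Let $m$ be large, $d=\lceil C\log m\rceil$, $K\ge m$ and $\eta_{\rm local}=1/K$. With high probability, for every $\eta_{\rm global}\in(0,1]$, the $\ell_p$ loss on the two-client instance is at least $1/(4p)$ in all rounds $t\le m^{\alpha/(3p)}$.

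*Proof.* Here $\tau=m^{1/3}$, $K\eta^2\le m^{-1/3}$ and $\lambda^{80(1+\alpha)}\le m$. Apply Theorem 4.1(1). ∎

For these parameters, [LSY22, Theorem 4.1] promises loss $1/(8p)$ after a number of rounds independent of $m$, $d$ and $K$. Its proof joins two statements that do not match. The convergence theorem there (E.3) needs a good network within distance $R/m^{3/4}$ of initialization, while the existence theorem (F.3) supplies one within $R/m^{2/3}$. The next theorem replaces that guarantee.

**Theorem 4.3 (All separated data).** There is an absolute constant $C$ with the following property. Take any separated data, any loss and $\epsilon\in(0,1)$, and put
$$\Delta=\epsilon\min\{\epsilon,\tau\},\qquad R=n^C\gamma^{-C(1+\alpha)}(\tau/\Delta)^{\alpha+C}.$$
If $K\eta^2\le\Delta/4$ and $m\ge\max\{d^3,R^C\}$, then with high probability $\mathcal L(U(t))\le\epsilon$ for some $t\le 2R^2/(\beta\Delta)$.

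The same exponent governs the distance from initialization, however the network is trained.

**Theorem 4.4 (Distance from initialization).** Fix $\delta,\rho,\theta$ as in Theorem 4.1, and consider the two-client instance with loss $\ell_1$. Suppose that $\epsilon\le1/C$, $d\ge C\log(1/\epsilon)$ and $m\ge\max\{d^3,\epsilon^{-80(1+\alpha)}\}$, where $C=C(\delta,\rho,\theta)$. With high probability,
$$\epsilon^{-\alpha+\theta}\le\min\{m^{1/6}\|U-U(0)\|:\mathcal L(U)\le\epsilon\}\le\epsilon^{-\alpha-\theta}.$$

Since $m^{1/6}\|U-U(0)\|\le m^{2/3}\|U-U(0)\|_{2,\infty}$, the lower bound applies to the parameter $R$ of [LSY22].

**Discussion.** The worst case of $\alpha$ has order $\gamma^{-1/4}$. To see this, note that $\frac{\pi}{4\kappa}-1\le\alpha\le\frac1\kappa$ and
$$\kappa^2=\frac{\delta^2-4\rho^2}{\delta^2}+\frac{4\rho^4}{3\delta^2}.$$
If $\rho\le\delta/4$, then $\kappa^2\ge3/4$. Otherwise $\kappa^2\ge\gamma/\delta^2+\delta^2/192\ge\sqrt\gamma/7$. In both cases $\alpha\le3\gamma^{-1/4}$. Conversely, for $\gamma<1/16$, the choice $\delta=\gamma^{1/4}$ and $\rho=(\delta-\delta^3)/2$ gives $\alpha\ge\frac12\gamma^{-1/4}-1$. For scale, at $\delta=0.4$ the radii $\rho=0.1,\ 0.18,\ 0.199$ give $\alpha\approx0.10,\ 0.87,\ 4.2$.

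The delay requires both long local training and an adversary. With $\tau=\epsilon/4$, Theorem 4.3 gives $n^{O(1)}(\gamma\epsilon)^{-O(\gamma^{-1/4})}$ rounds for every $K$. With no adversary, the two-client instance takes $O(1/(\beta\delta^2\epsilon^2))$ rounds under the hypotheses of Theorem 4.1, whatever $\tau$ is (Appendix D).

## 5 Proof Sketch

### 5.1 Existence of small robust loss

Networks near initialization are close to restrictions of holomorphic functions on a complex ball. A projective map sends this ball to $\mathbb D$, and sends the two perturbation balls to the two slits of $E_\kappa$. The harmonic measure of the slits at the origin is $\alpha/(1+\alpha)$. As a result, fitting the labels to accuracy $\nu$ costs norm $\nu^{-\alpha\pm o(1)}$.

For general data, no input is within distance $\delta/\sqrt3$ of three examples. The expensive approximation is therefore needed for only one pair at a time, and $n$ is never raised to the power $\alpha$.

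### 5.2 Convergence

A reference network with accuracy $\nu$ contributes an error of order $\tau\nu^p$ per round to the usual distance argument. This forces $\nu\approx1/\lambda$. The reference network then has squared norm about $\lambda^{2\alpha}$, which bounds the number of rounds.

### 5.3 Lower bound

The proof has three steps.

1. Each client alone is fitted by a constant. Comparing with these constants shows that all iterates have norm $O(\sqrt t)$ after $t$ rounds.
2. In every round, the two local outputs fit their labels to accuracy $\lambda^{-1+o(1)}$ and lie within $\lambda^{o(1)}$ of each other. This is easy on average over rounds. To exclude exceptional rounds, we compare the trajectory with its own time shifts at many scales.
3. Let $A$ be the mean of the two outputs, and let $B$ be one minus their half-difference. Then $A\approx B$ on one slit and $A\approx-B$ on the other. We prove a rigidity lemma: unless $A$ has norm at least $\lambda^{\alpha-o(1)}$, both functions nearly vanish at the tips of the slits.

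**Combining the results.** For $\lambda^{2\alpha-\theta}$ rounds, every average received by the server nearly vanishes at the two tips. The global model is a convex combination of these averages and the initialization, so it nearly vanishes there too.

## 6 Conclusion

Long local adversarial training can cost communication even when the step size is small enough for convergence. We found the exact exponent of this cost for two examples, and showed that no separated data set exceeds it by more than an additive constant.

The lower bound concerns FAL with exact inner maximization and two-sided losses. It makes no claim about classification error, the hinge loss, or methods that correct client drift. Corollary 4.2 uses a large $p$ to keep the network near initialization, and we do not know whether it holds for the absolute loss.

## References

[CK21] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

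[CR22] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.

[DLS14] A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.

[EY07] A. Eremenko, P. Yuditskii. Uniform approximation of sgn(x) by polynomials and entire functions. J. Anal. Math., 2007.

[Fan53] K. Fan. Minimax theorems. PNAS, 1953.

[GCL+19] R. Gao et al. Convergence of adversarial training in overparametrized neural networks. NeurIPS, 2019.

[GH19] Y. Grabovsky, N. Hovsepyan. Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces. arXiv:1907.13325.

[HLSY21] B. Huang, X. Li, Z. Song, X. Yang. FL-NTK: A neural tangent kernel-based framework for federated learning analysis. ICML, 2021.

[LSY22] X. Li, Z. Song, J. Yang. Federated adversarial learning: A framework with convergence analysis. arXiv:2208.03635, August 2022.

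[MMR+17] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[MMS+18] A. Madry et al. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[PIS+26] K. K. Patel et al. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731.

[QEU22] T. Qin, S. R. Etesami, C. A. Uribe. Faster convergence of Local SGD for over-parameterized models. arXiv:2201.12719.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge, 1995.

[Rud80] W. Rudin. *Function Theory in the Unit Ball of $\mathbb C^n$*. Springer, 1980.

[SDCV21] D. Shah, P. Dube, S. Chakraborty, A. Verma. Adversarial training in communication constrained federated learning. arXiv:2103.01319.

[SZ13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.

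[Tre19] L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. arXiv:1908.11097.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[Wan26] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057.

[WPS20] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. NeurIPS, 2020.

[ZPD+20] Y. Zhang et al. Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. NeurIPS, 2020.

[ZRSB20] G. Zizzo, A. Rawat, M. Sinn, B. Buesser. FAT: Federated adversarial training. arXiv:2012.01791.

# Appendix

**Roadmap.** Appendix A states three classical tools. Appendix B relates the network to its limiting kernel. Appendix C constructs robust fits. Appendix D proves the upper bounds on rounds, and Appendix E proves the lower bounds.

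## A Tools

**Lemma A.1** ([Ver18, Theorem 8.3.23] and the bounded differences inequality). Take $m$ i.i.d. samples and a class of sets of VC dimension $v$. With probability at least $1-e^{-s}$, every empirical frequency is within $C\sqrt{(v+s)/m}$ of its mean. Intersections of three half-spaces in $\mathbb R^k$ have $v=O(k)$.

**Lemma A.2** (Minimax [Fan53]). Let $\mathcal K$ be a closed ball in a Hilbert space, and let $\mathcal Y$ be a convex set. If $L:\mathcal K\times\mathcal Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal K}\sup_{\mathcal Y}L=\sup_{\mathcal Y}\min_{\mathcal K}L$.

**Lemma A.3** (Two constants [Ran95, §4.3]). Let $E$ be a finite union of nondegenerate real intervals, closed in $\mathbb D$. Let $\omega_E$ be its harmonic measure in $\mathbb D\setminus E$, extended by 1 on $E$. Then $\omega_E>0$. If $F$ is holomorphic on $\mathbb D$ with $|F|\le B$, and $|F|\le\nu\le B$ on $E$, then $|F|\le\nu^{\omega_E}B^{1-\omega_E}$.

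## B Real approximates pseudo

Write $U=U(0)+m^{-1/6}V$. From now on, networks, losses and iterates are expressed in the variable $V$, and the global iterates are $V_t$, with $V_0=0$. Local steps become gradient steps of size $\eta$.

Put $\bar a_r=m^{1/3}a_r$ and $Y_r(x)=\sqrt m(\langle U_r(0),x\rangle+b_r)\sim\mathcal N(0,2)$. The $r$-th column of $\nabla f_V(x)$ is
$$m^{-1/2}\,\bar a_r\,\mathbf 1\{Y_r(x)+m^{1/3}\langle V_r,x\rangle\ge0\}\,x .$$
Hence $\|\nabla f_V(x)\|\le1$, each $F_c$ is 1-Lipschitz, and each local step has length at most $\eta$. The *pseudo-network* is $g_V(x)=\langle V,\Phi(x)\rangle$, where $\Phi(x)=\nabla f_0(x)$.

Write $x=(\frac{\sqrt3}2z,\frac12)$ with $z$ a unit vector in $\mathbb R^{d-1}$. The Gaussian orthant formula gives $\mathbb E\langle\Phi(x),\Phi(x')\rangle=\phi(\langle z,z'\rangle)$, where
$$\phi(s)=\frac{1+3s}{12}\Big(\frac14+\frac1{2\pi}\arcsin\frac{5+3s}8\Big)=\sum_{i\ge0}\phi_is^i .$$
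We have $\phi(1)=1/6$, $\phi_0\ge1/48$ and $\phi_i\ge(i+1)^{-2}/C$. For the last bound, take an odd $j\ge1$ within 1 of $8i/3$. The $j$-th Taylor coefficient of $\arcsin$ is $\Omega(j^{-3/2})$. By Stirling's formula, the coefficient of $s^i$ in $((5+3s)/8)^j$ is $\Omega(j^{-1/2})$. All other contributions are nonnegative.

Let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel. Its elements are the functions $\sum_i\langle T_i,z^{\otimes i}\rangle$, and the squared norm is the least possible value of $\sum_i\|T_i\|^2/\phi_i$. In particular, $\|1\|_{\mathcal H}\le7$.

**Lemma B.1.** Let $m\ge d^3$. With high probability, the following hold for every $M\ge1$, where $\zeta=C_0M^2m^{-1/18}$ and $C_0$ is absolute.

1. If $\|V\|,\|V'\|\le M$, then on $\mathcal X$,
$$|f_V-g_V|\le\zeta,\qquad |f_{V'}-f_V-\langle\nabla f_V,V'-V\rangle|\le\zeta .$$
2. If $\|V\|\le M$, some $g\in\mathcal H$ has $\|g\|_{\mathcal H}\le\|V\|$ and $\sup_{\mathcal X}|g-g_V|\le\zeta$. Conversely, if $\|g\|_{\mathcal H}\le M$, some $V$ has $\|V\|\le\|g\|_{\mathcal H}$ and $\sup_{\mathcal X}|g-g_V|\le\zeta$.

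*Proof.* For fixed $x$, the quantity $m^{5/6}f_0(x)=\sum_r\bar a_r\max\{Y_r(x),0\}$ is a sum of independent centered sub-Gaussian variables. So $|f_0(x)|\le m^{-1/12}$ except with probability $\exp(-\Omega(\sqrt m))$. With high probability all $\|U_r(0)\|\le\sqrt m$, and then $f_0$ is $m^{7/6}$-Lipschitz. A union bound over an $m^{-2}$-net, of size at most $(3m^2)^d$, gives $\sup|f_0|\le2m^{-1/12}$.

Apply Lemma A.1, with $s=m^{1/3}$, to the samples $(U_r(0),b_r,\bar a_r^2)$. Uniformly in $x$ and $x'$, this gives
$$\#\{r:|Y_r(x)|\le m^{-1/9}\}\le Cm^{8/9},\qquad|\langle\Phi(x),\Phi(x')\rangle-\phi(\langle z,z'\rangle)|\le Cm^{-1/3}.$$
For the second bound we wrote $\bar a_r^2=\int_0^1\mathbf 1\{\bar a_r^2\ge s\}\,ds$.

Neuron $r$ can change its activation only if $|Y_r(x)|\le m^{-1/9}$ or $\|V_r\|\ge m^{-4/9}$. The latter holds for at most $M^2m^{8/9}$ neurons. Thus $\|\nabla f_V(x)-\Phi(x)\|\le CMm^{-1/18}$. Integrating along segments proves part 1.

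For part 2, let $\Psi,\Psi'$ be the feature maps of the two kernels, in either order. Extend them linearly to finitely supported signed measures $\sigma$ of total variation at most 1. The kernel bound gives $\|\Psi(\sigma)\|\le\|\Psi'(\sigma)\|+Cm^{-1/6}$. By Lemma A.2, for each $v$,
$$\min_{\|v'\|\le\|v\|}\sup_\sigma\big[\langle v,\Psi(\sigma)\rangle-\langle v',\Psi'(\sigma)\rangle\big]=\sup_\sigma\big[\langle v,\Psi(\sigma)\rangle-\|v\|\|\Psi'(\sigma)\|\big]\le C\|v\|m^{-1/6}.$$
The supremum on the left is the uniform distance between the two functions. ∎

All later arguments are deterministic on the event of Lemma B.1.

**Lemma B.2.** Let $0<s\le1$. Let $G$ be holomorphic on $\{u\in\mathbb C^2:\|u\|<1+s\}$, real at real points, and bounded by $B$. For orthonormal $e_1,e_2$, the function $G(\langle e_1,z\rangle,\langle e_2,z\rangle)$ has $\mathcal H$-norm at most $CB/s^2$.

*Proof.* By Cauchy's estimate, the homogeneous part $G_i$ of degree $i$ is at most $B(1+s)^{-i}$ on the complex unit sphere. Monomials are orthogonal on that sphere, and $u_1^ju_2^{i-j}$ has mean square $j!(i-j)!/(i+1)!$ [Rud80, §1.4]. Its symmetric tensor has squared norm $j!(i-j)!/i!$. So the tensor of $G_i$ has squared norm at most $(i+1)B^2(1+s)^{-2i}$. The squared $\mathcal H$-norm is therefore at most $CB^2\sum_i(i+1)^3(1+s)^{-2i}\le CB^2/s^4$. ∎

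## C Existence

### C.1 The disc with two slits

In this subsection $\kappa\in(0,1)$ is arbitrary and $\alpha=\alpha(\kappa)$. Define, up to sign,
$$\Theta_\kappa(w)=\arctan\sqrt{\frac{\kappa^2-w^2}{1-\kappa^2w^2}},\qquad w\in\mathbb D .$$
The radicand lies in $\mathbb D$, and it lies in $(-1,0]$ exactly when $w\in E_\kappa$. Recall that $\arctan$ is odd and maps $\mathbb D$ conformally onto the strip $|\mathrm{Re}|<\pi/4$.

**Lemma C.1.** Let $F$ be holomorphic on $\mathbb D$ with $|F|\le B$, and suppose $|F|\le\nu\le B$ on $E_\kappa$. Then $|F|^{1+\alpha}\le\nu^\alpha B$ on $(-1,1)$.

*Proof.* The function $\frac4\pi|\mathrm{Re}\,\Theta_\kappa|$ is bounded and continuous. It is harmonic off $E_\kappa$, vanishes on $E_\kappa$, and tends to 1 at every point of the unit circle other than $\pm1$. It therefore equals $1-\omega_{E_\kappa}$. Its maximum on $(-1,1)$ is $\frac4\pi\arctan\kappa=1/(1+\alpha)$. Apply Lemma A.3. ∎

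**Lemma C.2.** Let $\theta\in(0,1]$, $\nu\in(0,1)$ and $h=\theta\kappa^2/8$. There is a function $S$, holomorphic on $|w|<1+h$ and real at real points, such that:

- $|S|\le(2/h)^{2+\alpha}\nu^{-\alpha-\theta}$ on this disc;
- $|S|\le2$ on $[-1,1]$;
- $|S(w)-\mathrm{sgn}\,w|\le\nu$ for real $w$ with $\kappa\le|w|\le1$.

*Proof.* Put $\kappa'=\kappa-h$ and $\Theta_0=\arctan\kappa-2h\ge\kappa/2$. Choose $L$ so that $\frac h2e^{L\Theta_0}=1/\nu$, and let $F=\cosh(L\Theta_{\kappa'})$. Since $\cosh$ is even, $F$ is holomorphic on $\mathbb D$. It is even, positive on $[-\kappa',\kappa']$, bounded by 1 on $E_{\kappa'}$, and bounded by $e^{\pi L/4}$ everywhere.

On $[0,h]$ we have $|\Theta_{\kappa'}(w)|\ge\arctan(\kappa'-w)\ge\Theta_0$. Hence $I:=\int_0^{\kappa'}F\ge1/\nu$. Set
$$S(w)=\frac1I\int_0^{w\kappa'/\kappa}F .$$
This is defined for $|w|<1+h$, because $\kappa/\kappa'\ge1+h$. It is odd, increases from 0 to 1 on $[0,\kappa]$, and changes by at most $1/I$ on $[\kappa,1]$. Finally,
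$$|S|\le\nu e^{\pi L/4}=\nu\Big(\frac2{h\nu}\Big)^{\pi/(4\Theta_0)},\qquad \frac{\pi}{4\Theta_0}-(1+\alpha)=\frac{\pi h}{2\Theta_0\arctan\kappa}\le\frac{4h}{\kappa^2}\le\theta .\qquad∎$$

### C.2 Two balls

From here on, $\kappa$ and $\alpha$ are those of Definition 3.3. Take $x_\pm\in\mathcal X$ at distance $\delta'\ge\delta$. Choose orthonormal $e_1,e_2$ with $z_\pm=e_1\cos\vartheta\pm e_2\sin\vartheta$, where $\vartheta\in(0,\pi/2]$ and $\sin\vartheta=\delta'/\sqrt3$. Put $u_i=\langle e_i,z\rangle$.

The ball $\mathcal B(x_\pm)$ is the cap $\langle z,z_\pm\rangle\ge\cos\varrho$, where $\cos\varrho=1-2\rho^2/3$. Define
$$q=\frac{\cos\vartheta}{\cos\varrho},\qquad w(u)=\frac{\sqrt{1-q^2}\,u_2}{1-qu_1}.$$
This is one coordinate of a standard automorphism of the complex ball. We have $1-q^2\ge\sin^2\vartheta-\sin^2\varrho\ge\gamma/3$, so $1-q\ge\gamma/6$.

The cap inequality reads $\pm u_2\sin\vartheta\ge(1-qu_1)\cos\varrho$. Therefore
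$$x\in\mathcal B(x_\pm)\iff\pm w(u)\ge\sqrt{1-\sin^2\varrho/\sin^2\vartheta}. \tag{1}$$
The right side equals $\kappa$ when $\delta'=\delta$, and is larger when $\delta'>\delta$.

For complex $u$,
$$|1-qu_1|^2-(1-q^2)|u_2|^2=|u_1-q|^2+(1-q^2)(1-\|u\|^2).$$
So $|w|\le1$ on the unit ball. If $\|u\|<1+s$ with $s\le(1-q)/2$, the same identity gives $|w|^2\le1+24s/(1-q)$. Thus $|w|<1+h$ whenever $\|u\|<1+\gamma h/72$. Applying Lemma B.2 to $S\circ w$ proves the following.

**Lemma C.3.** For $\theta\in(0,1]$ and $\nu\in(0,1)$, some $g\in\mathcal H$ satisfies $|g\mp1|\le\nu$ on $\mathcal B(x_\pm)$ and $\|g\|_{\mathcal H}\le C(\delta,\rho,\theta)\,\nu^{-\alpha-\theta}$.

### C.3 Existence result

**Theorem C.4.** Let $(x_i,y_i)_{i\le n}$ be separated data and let $\nu\in(0,1)$. Some $g\in\mathcal H$ satisfies $|g-y_i|\le\nu$ on every $\mathcal B(x_i)$ and
$$\|g\|_{\mathcal H}\le n^C\gamma^{-C(1+\alpha)}\nu^{-\alpha-C},$$
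where $C$ is absolute.

*Proof.* Let $S$ be given by Lemma C.2 with $\theta=1$, so that $h=\kappa^2/8\ge\gamma/8$. Put $s=\gamma h/72\le\delta^2$. For $j\ne i$, let $\chi_{ji}=(1+S\circ w)/2$, built from $x_+=x_j$ and $x_-=x_i$. It is within $\nu$ of 1 on $\mathcal B(x_j)$, and within $\nu$ of 0 on $\mathcal B(x_i)$.

Next we build cutoffs whose cost does not involve $\alpha$. Put
$$t_i=\frac{1-\langle z,z_i\rangle}{\delta^2},\qquad v_i=\frac{1/5-t_i}{11/5+t_i}.$$
On $\mathcal X$ we have $t_i=2\|x-x_i\|^2/(3\delta^2)$. Hence $v_i\ge1/71$ if $\|x-x_i\|\le\delta/2$, and $v_i\le-1/109$ if $\|x-x_i\|\ge\delta/\sqrt3$. On the complex ball of radius $1+s$ we have $\mathrm{Re}\,t_i>-1$, so $|v_i|<1$.

Let $S_0$ be given by Lemma C.2 with gap $1/109$, $\theta=1$ and accuracy $\nu/n^2$. Put $\psi_i=(1+S_0(v_i))/2$. It is bounded by $C(n/\nu)^C$ on that complex ball. Define
$$g=\sum_iy_i\psi_i-\sum_{i\ne j}y_i\psi_i\psi_j\chi_{ji}.$$

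All factors are at most 2 in absolute value on $\mathcal X$. For any three examples and any $x$, the squared distances from $x$ sum to at least one third of the sum of the three pairwise squared distances, hence to at least $\delta^2$. So for $x\in\mathcal B(x_k)$, at most one index $l\ne k$ has $\|x-x_l\|<\delta/\sqrt3$. Terms involving any other index contribute $O(\nu)$ in total. What remains is
$$y_k\psi_k(1-\psi_l\chi_{lk})+y_l\psi_l(1-\psi_k\chi_{kl})=y_k+O(\nu),$$
or just $y_k\psi_k=y_k+O(\nu)$ if there is no such $l$.

Each of the $n^2$ terms depends on at most two coordinates. By Lemma B.2, each has norm at most $Cs^{-2}(n/\nu)^C(16/\gamma)^{2+\alpha}\nu^{-\alpha-1}$. Replace $\nu$ by $\nu/C$, and absorb constants using $\gamma<1/4$. ∎

## D Convergence

Fix a client $c$ and a round $t$. Write its local iterates as $W_0=V_t$ and $W_{k+1}=W_k-\eta G_k$, where $\|G_k\|\le1$.

**Lemma D.1.** Let the loss have order $p$. Suppose that $\|W_k\|,\|Z\|\le M$, and that $|f_Z-y_{c,j}|\le\nu'$ on $\mathcal B(x_{c,j})$ for all $j$. Then
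$$\|W_{k+1}-Z\|^2\le\|W_k-Z\|^2-2\eta F_c(W_k)+2\eta(\nu'+\zeta)^p+\eta^2 .$$

*Proof.* Let $\tilde x$ be a chosen perturbation, $y$ its label, and $\ell'$ the chosen subgradient. By Lemma B.1,
$$\langle\nabla f_{W_k}(\tilde x),W_k-Z\rangle=f_{W_k}(\tilde x)-y'$$
for some $y'$ with $|y'-y|\le\nu'+\zeta$. By convexity, $\ell'\cdot(f_{W_k}(\tilde x)-y')\ge\ell(f_{W_k}(\tilde x),y)-\ell(y',y)$. Averaging over the examples gives $\langle G_k,W_k-Z\rangle\ge F_c(W_k)-(\nu'+\zeta)^p$. Now expand the square. ∎

**Lemma D.2.** Let the loss have order $p$, and put $\Delta=\epsilon\min\{\epsilon,\tau\}$. Suppose some $g$ with $\|g\|_{\mathcal H}\le R$, where $R\ge1$, is within $\nu$ of the label on every ball. Take $M=3R$. If
$$K\eta^2\le\Delta/4\qquad\text{and}\qquad(\nu+3\zeta)^p\le\Delta/(8\tau),$$
then $\mathcal L(V_t)\le\epsilon$ for some $t\le2R^2/(\beta\Delta)$.

*Proof.* Lemma B.1 gives $Z$ with $\|Z\|\le R$ such that $f_Z$ has accuracy $\nu+2\zeta$. Suppose $\|V_t-Z\|\le R$, which holds at $t=0$. By Lemma D.1 and induction on $k$, every local iterate has $\|W_k-Z\|^2\le R^2+\Delta/2$, and so has norm at most $M$.

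Since $F_c(W_k)\ge(F_c(V_t)-k\eta)_+$, summing Lemma D.1 gives
$$\|W_K-Z\|^2\le\|V_t-Z\|^2-\Gamma(F_c(V_t))+\Delta/2,\qquad \Gamma(F):=2\int_0^\tau(F-s)_+\,ds .$$
The function $\Gamma$ is convex and nondecreasing, and $\Gamma(\epsilon)\ge\Delta$. If $\mathcal L(V_t)>\epsilon$, averaging over clients therefore gives
$$\|V_{t+1}-Z\|^2\le\|V_t-Z\|^2-\beta\Delta/2 .$$
Starting from $t=0$, this can happen in at most $2R^2/(\beta\Delta)$ consecutive rounds. ∎

**Proof of Theorem 4.3.** Apply Theorem C.4 and Lemma D.2 with $p=1$ and $\nu=\Delta/(16\tau)$. For large $C$, the stated $R$ bounds both $\|g\|_{\mathcal H}$ and $1/\nu$, and $m\ge R^C$ gives $3\zeta\le\nu$. ∎

**Proof of Theorem 4.1(2).** Here $\Delta=\epsilon^2$. Take $\nu=\epsilon^2/(16\lambda)$. Lemma C.3, with $\theta/3$ in place of $\theta$, gives $R=C\lambda^{\alpha+\theta/3}$. The width assumption gives $3\zeta\le\nu$ for large $\lambda$, and $(2\nu)^p\le\epsilon^2/(8\tau)$. Apply Lemma D.2. ∎

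Lemma D.2 also holds when $\rho=0$. In that case the linear function $u_2/\sin\vartheta$ fits the two-client instance with $\nu=0$ and norm $O(1/\delta)$. This proves the claim about clean training in Section 4.

## E Lower Bound

We assume the hypotheses of Theorem 4.1. Constants may depend on its fixed parameters, but not on $\beta,K,d,m$, and $\lambda$ is large. Put
$$T=\lambda^{2\alpha-\theta},\qquad M=\lambda^\alpha,\qquad\text{so that}\quad\zeta\le\lambda^{-2\alpha-4}.$$
For a client $c=\pm$ in round $t$, let $W_c^t=W_K$ be its output, and let $P_c^t=\eta\sum_{k<K}F_c(W_k)$. Put $\bar W^t=(W_+^t+W_-^t)/2$.

Apply Lemma B.1 to the constant function 1. This gives $Z^\circ$ with $\|Z^\circ\|\le7$ and $|f_{\pm Z^\circ}\mp1|\le2\zeta$ on $\mathcal X$.

### E.1 Local training

**Lemma E.1.** In all rounds $t\le T$, every global and local iterate has norm $O(\sqrt T)$, and $P_c^t=O(T)$.

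*Proof.* We show by induction that $\|V_t\|^2\le50t$. We have $2\tau(3\zeta)^p+K\eta^2\le1$. So, as long as the earlier local iterates have norm at most $M$, Lemma D.1 gives
$$\|W_k-cZ^\circ\|^2+2\eta\sum_{i<k}F_c(W_i)\le\|V_t-cZ^\circ\|^2+1 .$$
This implies $\|W_k\|\le\|V_t\|+15\le M$, so the inequality holds for all $k\le K$. It also bounds $P_c^t$. Averaging it over $c$ at $k=K$ gives $\|\bar W^t\|^2\le\|V_t\|^2+50$. By convexity the same bound holds for $\|V_{t+1}\|^2$. ∎

**Lemma E.2.** For $0\le s,t\le T$ and $\|Z\|\le M$,
$$\|W_c^t-Z\|^2+2P_c^t\le\|V_t-Z\|^2+2\tau F_c(Z)+1, \tag{2}$$
$$\|W_c^t-W_c^s\|^2\le\|V_t-V_s\|^2+2, \tag{3}$$
$$\tau F_c(W_c^t)\le P_c^t+C\log\lambda . \tag{4}$$

*Proof.* If the residual $|z-y|$ is at most $1/\lambda$, then $|\ell_p'|\le\lambda/\tau$. Otherwise $|\ell_p'|\le p\,\ell_p/|z-y|\le p\lambda\ell_p$. Put $\iota=p\lambda\zeta$. Lemma B.1 and convexity of the loss, applied at the chosen perturbation, give
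$$\langle G_k,W_k-Z\rangle\ge F_c(W_k)-F_c(Z)-r_k,\qquad r_k:=\iota\,(F_c(W_k)+1/\tau). \tag{5}$$
Since $\iota T\le p\lambda^{-3}$, Lemma E.1 gives $\eta\sum_kr_k\le1/4$. Expanding $\|W_{k+1}-Z\|^2$ and summing over $k$ proves (2).

For (3), mark the quantities of round $s$ with primes. Apply (5) to each trajectory, with the other as $Z$. This gives $\langle G_k-G_k',W_k-W_k'\rangle\ge-r_k-r_k'$. The squared distance between the trajectories thus grows by at most $2\eta\sum_k(r_k+r_k')+4K\eta^2\le2$.

For (4), put $L_k=\tau F_c(W_k)$, and let $S_j$ be the mean of $L_{K-j},\dots,L_{K-1}$. Note that $S_K=P_c^t$. Take $Z=W_{K-j}$ in (5), and sum the expansion of $\|W_{k+1}-Z\|^2$ over the last $j$ steps. Since $\tau\eta\le1/4$, we obtain
$$(1-\iota)S_j\le L_{K-j}+1 .$$
Use this for $j+1$ in the identity $jS_j=(j+1)S_{j+1}-L_{K-j-1}$. The result is
$$S_j\le(1+\iota/j)S_{j+1}+1/j .$$
Let $j_0=\lceil K/\tau^2\rceil$ and $\Sigma=\sum_{j=j_0}^{K-1}1/j\le1+2\log\tau$. Then
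$$S_{j_0}\le e^{\iota\Sigma}(S_K+\Sigma)\le P_c^t+C\log\lambda,$$
because $\iota\Sigma S_K=o(1)$. Finally, $F_c$ is 1-Lipschitz, so $L_K\le S_{j_0}+\tau\eta j_0\le S_{j_0}+2$. ∎

### E.2 Local training succeeds in every round

**Lemma E.3.** Fix $\mu\in(0,1)$. For large $\lambda$ and all $0\le t\le T$,
$$\|W_+^t-W_-^t\|\le\lambda^\mu,\qquad |f_{W_\pm^t}\mp1|\le\lambda^{\mu-1}\ \text{ on }\mathcal B(x_\pm).$$

*Proof.* **Step 1: three inequalities.** Add an idle client $0$ that returns $W_0^t=V_t$. With weights $\beta_0=1-\beta$ and $\beta_\pm=\beta/2$, we have $V_{t+1}=\sum_c\beta_cW_c^t$. This also holds for a fictitious round $-1$ with $W_\pm^{-1}=\pm Z^\circ$ and $W_0^{-1}=0$. Define
$$X_t=\Big(\sqrt{\beta_c/\beta}\,(W_c^t-V_{t+1})\Big)_{c\in\{0,+,-\}},\qquad D(t,s)=\|V_t-V_s\|^2/\beta,$$
$$P_t=P_+^t+P_-^t,\qquad \mathcal E_t=1+\|X_t\|^2+\tau\sum_{c=\pm}F_c(W_c^t).$$
Then $\mathcal E_{-1}\le51$.

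Sum (2), with $Z=W_c^s$, over the clients with weights $\beta_c/\beta$, and do the same with (3). The idle client contributes an identity in each case. Splitting each weighted sum of squares into its mean and its variance gives
$$D(t+1,s+1)+\|X_t-X_s\|^2+P_t\le D(t,s+1)+\mathcal E_s\qquad(t\ge0,\ s\ge-1), \tag{6}$$
$$D(t+1,s+1)+\|X_t-X_s\|^2\le D(t,s)+2\qquad(t,s\ge0). \tag{7}$$
By (4), there is $Q=C\log\lambda$ such that
$$\mathcal E_t\le\|X_t\|^2+P_t+Q\qquad(t\ge0). \tag{8}$$
Summing (6) over rounds $s+1,\dots,s+j$ yields
$$D(s+1+j,s+1)+\sum_{i=s+1}^{s+j}\big(\|X_i-X_s\|^2+P_i\big)\le j\,\mathcal E_s . \tag{9}$$

**Step 2: moving a good round closer to $t$.** Fix $t\le T$ and $\Lambda=\lambda^{\mu/4}$. Let $-1\le s<t$, and put $L=t-s$ and $A=\mathcal E_s+Q+\Lambda$. We claim that some $s'\in(s,t]$ satisfies
$$t-s'<L/\Lambda,\qquad \mathcal E_{s'}\le CA\log^3\Lambda .$$

Over the last $j$ rounds $t-j+1,\dots,t$, let $N_j$ be the root mean square of $\|X_i\|$, and let $S_j$ be the mean of $P_i$. Put $j_0=\lceil L/\Lambda\rceil$, and consider the values $j=j_0,2j_0,4j_0,\dots$ that do not exceed $L$. There are $O(\log\Lambda)$ of them. The largest exceeds $L/2$, so for it (9) gives $N_j\le3\sqrt A$ and $S_j\le2A$.

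Now let $j\ge j_0$ and $2j\le L$. Sum (7) over the pairs $(i+j,i)$ and use (9):
$$\sum_{i=s+1}^{t-j}\|X_{i+j}-X_i\|^2\le j\,\mathcal E_s+2L\le2jA .$$
So the root mean squares over the last two blocks of length $j$ differ by at most $\sqrt{2A}$. As $N_{2j}$ is at least the smaller of them, $N_j\le N_{2j}+\sqrt{2A}$. Hence $N_j^2\le CA\log^2\Lambda$ for all our values of $j$.

For $1\le i<L$, apply (9) with $t-i$ in place of $s$, and then apply (8). This gives
$$S_i\le P_{t-i}+\|X_{t-i}\|^2+Q.$$
Since $(i+1)S_{i+1}=iS_i+P_{t-i}$, it follows that
$$S_i\le S_{i+1}+\frac{\|X_{t-i}\|^2+Q}{i+1}.$$
Summing over $j\le i<2j$ gives $S_j\le S_{2j}+2N_{2j}^2+Q$. Therefore $S_{j_0}\le CA\log^3\Lambda$. By (8), the mean of $\mathcal E_i$ over the last $j_0$ rounds is at most $CA\log^3\Lambda$. One of these rounds is the required $s'$.

**Step 3: iteration.** Start at $s=-1$ and apply the claim repeatedly. We reach $t$ after at most $1+\log(T+1)/\log\Lambda=O(1)$ applications. Thus
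$$\mathcal E_t\le\lambda^{\mu/4}(\log\lambda)^{O(1)}\le\lambda^{\mu/2}.$$
The first assertion follows from $\|W_+^t-W_-^t\|\le2\|X_t\|$. The second follows from $F_c(W_c^t)\le\lambda^{\mu/2-p}$ and $\ell_p(z,y)\ge\min\{|z-y|,1\}^p/(2p)$. ∎

### E.3 Analytic profiles

Use the coordinates of Appendix C.2, with $\delta'=\delta$. For $w\in[-1,1]$ and a unit vector $\xi\in\mathbb R^{d-3}$, put
$$z(w,\xi)=\Big(q,\ \sqrt{1-q^2}\,w,\ \sqrt{(1-q^2)(1-w^2)}\,\xi\Big).$$
This is a unit vector at which $w(u)=w$. By (1), it represents a point of $\mathcal B(x_\pm)$ when $\pm w\ge\kappa$. The *profile* of a function $g$ on $\mathcal X$ is $\bar g(w)=\mathbb E_\xi\,g(z(w,\xi))$, with $\xi$ uniform on the sphere.

**Lemma E.4.** Let $0<r<1$ and $L=\lfloor(d-3)(1-r^2)^2/8\rfloor$. For every $g\in\mathcal H$, there is a function that is holomorphic and bounded by $\|g\|_{\mathcal H}$ on $|w|<r$, and within $2^{-L}\|g\|_{\mathcal H}$ of $\bar g$ on $(-r,r)$.

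*Proof.* Write $\phi(q^2+(1-q^2)s)=\sum_i\tilde\phi_is^i$. The coefficients are nonnegative and sum to $1/6$. Put
$$B_{ij}=\tilde\phi_{i+2j}\binom{i+2j}{i},\qquad v_j=\mathbb E\,\xi_1^{2j}\le\Big(\frac{2j}{d-3}\Big)^j .$$
By the binomial theorem,
$$\sum_{i,j}B_{ij}\,s^i(1-s)^{2j}\le1\qquad(0\le s\le1). \tag{10}$$

Averaging the kernel over independent $\xi,\xi'$ gives
$$\sum_{i,j}B_{ij}v_j\,(ww')^i\big((1-w^2)(1-w'^2)\big)^j.$$
This is the Gram kernel of the functionals $g\mapsto\bar g(w)$. Feature maps with the same Gram kernel are isometric on their spans. Hence
$$\bar g(w)=\sum_{i,j}g_{ij}\sqrt{B_{ij}v_j}\;w^i(1-w^2)^j,\qquad \sum_{i,j} g_{ij}^2\le\|g\|_{\mathcal H}^2 .$$

Keep the terms with $j\le L$. For these, $v_j\le((1-r^2)/2)^{2j}$, and $|1-w^2|\le2$ for complex $|w|\le r$. By Cauchy–Schwarz and (10) with $s=r^2$, the kept series converges uniformly on this disc and is bounded by $\|g\|_{\mathcal H}$.

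For $j>L$ we have $v_j\le v_L\le4^{-L}$. At real $w$, Cauchy–Schwarz and (10) with $s=w^2$ bound the remainder by $2^{-L}\|g\|_{\mathcal H}$. ∎

### E.4 Rigidity

The next lemma supplies the sharp exponent. Its proof uses a determinant that is small on both slits and is linear in the large function $A$.

**Lemma E.5.** Let $\kappa_1\in(0,1)$ and $0<\alpha_1<\alpha(\kappa_1)$. There is $\mu\in(0,1/2)$ such that the following holds for large $\lambda$. Suppose $A$ and $B$ are holomorphic on $\mathbb D$, with
$$|A|\le\lambda^{\alpha_1},\qquad|B|\le\lambda^\mu,\qquad|A(w)-\mathrm{sgn}(w)B(w)|\le\lambda^{\mu-1}\ \text{ on }E_{\kappa_1}.$$
Then $|B(\pm\kappa_1)|\le\lambda^{-\mu}$ and $|A(\pm\kappa_1)|\le2\lambda^{-\mu}$.

*Proof.* Choose $\kappa_2\in(\kappa_1,1)$ with $\alpha_2:=\alpha(\kappa_2)>\alpha_1$. Let $T_h(w)=(w+h)/(1+hw)$, an automorphism of $\mathbb D$. Choose $h_0>0$ so that, for $0\le h\le h_0$, the map $T_h$ sends each slit of $E_{\kappa_2}$ into the slit of $E_{\kappa_1}$ with the same sign. Consider
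$$D_h(w)=A(T_hw)B(w)-A(w)B(T_hw).$$
It is at most $2\lambda^{\alpha_1+\mu}$ in absolute value on $\mathbb D$, and at most $2\lambda^{2\mu-1}$ on $E_{\kappa_2}$. For small enough $\mu$, Lemma C.1 gives
$$|D_h|\le2\lambda^{-\mu_1}\ \text{ on }(-1,1),\qquad \mu_1:=\frac{\alpha_2-\alpha_1}{2(1+\alpha_2)}. \tag{11}$$

Divide $[-\kappa_2,\kappa_2]$ into consecutive closed intervals $I_1,\dots,I_k$, independent of $\lambda$ and $\mu$. Make them short enough that $I_1,I_k\subset E_{\kappa_1}$, and that any $w\in I_i$ and $w'\in I_{i+1}$ satisfy $w'=T_hw$ for some $h\in[0,h_0]$. Let $\omega>0$ be the least of the numbers $\omega_{I_i}(\pm\kappa_1)$. We also require $4\mu/\omega<\mu_1$.

Suppose $|B|>\lambda^{-\mu}$ at $\kappa_1$ or at $-\kappa_1$. By Lemma A.3, each $I_i$ contains a point $w_i$ with $|B(w_i)|\ge\lambda^{-2\mu/\omega}$. By (11), consecutive ratios $A(w_i)/B(w_i)$ differ by at most $2\lambda^{4\mu/\omega-\mu_1}=o(1)$. But the hypothesis on the slits makes the first ratio $-1+o(1)$ and the last $1+o(1)$. Since $k$ is fixed, this is a contradiction.

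The bound on $A$ follows from the bound on $B$, because $\lambda^{\mu-1}\le\lambda^{-\mu}$. ∎

### E.5 Proofs of the lower bounds

**Proof of Theorem 4.1(1).** Put $\alpha_1=\alpha-\theta/4$. Choose $r\in(\kappa,1)$ so that $\kappa_1=\kappa/r$ satisfies $\alpha(\kappa_1)>\alpha_1$, and take $\mu$ from Lemma E.5. Since $d\ge C\log\lambda$, the integer $L$ of Lemma E.4 satisfies $2^{-L}M\le1/\lambda$.

Fix $t\le T$ and put $H=(W_+^t-W_-^t)/2$. Lemma E.1 gives $\|\bar W^t\|\le\lambda^{\alpha_1}$. Lemma E.3, with $\mu/2$ in place of $\mu$, gives $\|H\|\le\lambda^{\mu/2}$ and
$$g_{\bar W^t}\pm g_H=\pm1+O(\lambda^{\mu/2-1})\quad\text{on }\mathcal B(x_\pm).$$

By Lemmas B.1 and E.4, the profiles of $g_{\bar W^t}$ and $g_H$ are within $2/\lambda$ of functions $A_0$ and $H_0$ on $(-r,r)$. These functions are holomorphic on $|w|<r$, and are bounded there by $\lambda^{\alpha_1}$ and $\lambda^{\mu/2}$ respectively. Hence
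$$A(w)=A_0(rw),\qquad B(w)=1-H_0(rw)$$
satisfy the hypotheses of Lemma E.5 for large $\lambda$. We conclude that $|\bar g_{\bar W^t}(\pm\kappa)|\le3\lambda^{-\mu}$ for every $t\le T$.

The matrix $V_t$ is a convex combination of $0,\bar W^0,\dots,\bar W^{t-1}$, and $\bar g_V$ is linear in $V$. So $|\bar g_{V_t}(\pm\kappa)|\le3\lambda^{-\mu}$ as well. The profile at $\pm\kappa$ is an average over points of $\mathcal B(x_\pm)$. By Lemma B.1, that ball therefore contains a point where $\pm f_{V_t}\le4\lambda^{-\mu}$. It follows that
$$F_\pm(V_t)\ge\frac1{2p}-2\lambda^{-\mu}.$$
Halving $\mu$ gives the stated bound. ∎

**Proof of Theorem 4.4.** Put $\lambda=1/\epsilon$, and use Lemma B.1 with $M=\lambda^{\alpha+\theta}$. The width assumption gives $\zeta\le\epsilon/2$.

For the upper bound, take $g$ from Lemma C.3 with $\nu=\epsilon$ and with $\theta/2$ in place of $\theta$. Lemma B.1 turns it into a network with $\|V\|\le M$ and residual at most $2\epsilon$ on both balls. Its $\ell_1$ loss is at most $\epsilon$.

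For the lower bound, suppose $\|V\|\le\lambda^{\alpha-\theta}$ and $\mathcal L(V)\le\epsilon$. Then $|f_V\mp1|\le4\epsilon$ on $\mathcal B(x_\pm)$. Put $\alpha_1=\alpha-\theta$, and choose $r$ and $\kappa_1$ as above. Lemmas B.1 and E.4 give a holomorphic function $A$ on $\mathbb D$ with $|A|\le\lambda^{\alpha_1}$ and $|A-\mathrm{sgn}|=O(1/\lambda)$ on $E_{\kappa_1}$. This contradicts Lemma E.5 with $B\equiv1$. ∎
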